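# Voting of Two Rival Groups in a Stochastic Environment: The Critical Horizons of Deadlock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cohesive groups decide on a known number of random proposals whose capital increments are normal and privately observed. Each group maximizes the mean capital of its members minus $1-\varepsilon$ times the mean capital of the society. The horizon needed to escape deadlock is found as $\varepsilon\to0$. Under the unanimous acceptance rule with no other communication, it is $\exp\frac{1+o(1)}{4\varepsilon}$. Below this horizon, every equilibrium rejects all proposals with probability tending to one; above it, some equilibrium yields linear growth of capital. Over all procedures without side payments that leave each group a veto, the least critical horizon is $\frac{1+o(1)}{2\varepsilon}\ln\frac1\varepsilon$. It is attained with the help of a ballot with three options: support, abstention, and veto. Neither constant depends on the (fixed) group sizes or parameters of the environment.

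## 1. INTRODUCTION

In the model of voting in a stochastic environment, a society considers a sequence of proposals. Each is a vector of independent random increments of the participants' capitals. A cohesive group supports a proposal when the mean increment of its members exceeds its *claim threshold*. The resulting dynamics has been studied for a group facing egoists [2, 3] and for two competing groups [1, 4].

Chebotarev et al. [1] discovered a conflict inherent in the rule that requires the support of both groups. For equal groups, the thresholds best for the society are negative. Yet groups that seek an advantage over each other raise their claims without limit, which ends in deadlock.

That analysis concerns thresholds that ignore the history of voting. Groups that meet repeatedly can reward a concession later. The present paper asks how many proposals must lie ahead for this to work, and how far that number can be reduced without depriving either group of its veto.

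We retain the two groups and the normal environment of [1]. Each group observes only its own increments, the number $T$ of proposals is known, and there are no side payments. The degree of rivalry is $1-\varepsilon$: the value $\varepsilon=1$ is group egoism, and $\varepsilon=0$ is the pure struggle for advantage of [1]. We prove two results as $\varepsilon\to0$.

* Under unanimous acceptance with no other communication, deadlock is unavoidable up to $\ln T\sim1/(4\varepsilon)$. Beyond this point, some equilibrium asymptotically achieves the best growth that thresholds allow with equal gains per member (Theorem 1). For equal groups, this is the social optimum of [1].
* Under any procedure with a veto, deadlock is unavoidable up to $T\sim\frac1{2\varepsilon}\ln\frac1\varepsilon$. A suitable procedure extracts asymptotically the full social value of the proposals in excess of this number (Theorem 2).

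At $\varepsilon=0.01$, the two leading-order expressions are about $7\cdot10^{10}$ and $230$.

Deadlock at $\varepsilon=0$ is a form of the no-trade phenomenon [5], and our bound for general procedures starts from the information rent argument of [6]. Related effects in a single vote are studied in [7, 8]. That repetition permits cooperation is the content of the folk theorems [9, 11] and of the theory of linked decisions [13]. Rates of convergence for resource allocation are obtained in [14, 15]. These results fix the game and let the horizon or the patience grow, so they do not locate the horizon at which cooperation begins. We use the continuation payoffs of [10], the tangential transfers and directional bounds of [11, 12], and the payments of [17]. Balls of promised payoffs are also used in [15], and cooperation built up backwards from a deadline appears in [9, 16].

## 2. EXPECTED PAYOFFS OF RIVAL GROUPS

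Let the groups have sizes $g_1\le g_2$ and shares $s_i=g_i/(g_1+g_2)$. Throughout, $j=3-i$. Individual increments are independent with distribution $N(\mu,\sigma^2)$. In units of $\sigma\sqrt{g_1+g_2}$, the total increment proposed to group $i$ is $X_i\sim N(s_im,s_i)$, where $m=\mu\sqrt{g_1+g_2}/\sigma$. The increment of the society is $S=X_1+X_2\sim N(m,1)$. An accepted proposal gives group $i$ the payoff

$$u_i=X_i-\lambda s_iS=a_iX_i-\lambda s_iX_j,\qquad \lambda=1-\varepsilon,\quad a_i=1-\lambda s_i, \tag{1}$$

and a rejected one gives $0$. Thus $u_1+u_2=\varepsilon S$.

Each group maximizes its expected total payoff from $T$ independent proposals. It learns its own $X_i$ when a proposal arrives, and learns about $X_j$ only through the procedure. Each proposal is decided before the next arrives. *Equilibrium* means Nash equilibrium; the equilibria we construct are also sequentially rational.

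Under the *unanimous acceptance group rule*, the groups vote simultaneously and openly, and acceptance requires both votes. A finite public lottery may be held before each proposal. There is no other communication.

A *procedure with a veto* is any game form without side payments in which, at every step, each group can ensure rejection after learning its $X_i$. Arbitrary messages, mediators, lotteries, and dependence on the past are allowed.

We write $M$ for expectation and $\bar F$ for the standard normal tail. The parameters $s_i$ and $m$ are fixed. Positive constants $c,C$ do not depend on $\varepsilon$.

A *mode* is a pair of levels $(y_1,y_2)$ such that group $i$ supports a proposal iff $X_i>t_i=s_i(m+y_i)$. Put

$$p_i=\bar F(\sqrt{s_i}\,y_i),\qquad P=p_1p_2,\qquad b_i=M(X_i\mid X_i>t_i),\qquad r_i=b_i-t_i .$$

The mean excess $r_i$ is positive and decreasing in $y_i$. As $y_i\to\infty$,

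$$r_i=1/y_i+O(y_i^{-3}),\qquad \ln p_i\sim-s_iy_i^2/2. \tag{2}$$

The expected loss of group $i$ from an accepted proposal with $X_i=t_i$ is

$$\delta_i=\lambda s_ib_j-a_it_i=s_i\bigl[\lambda s_j(y_j-y_i)+\lambda r_j-\varepsilon(m+y_i)\bigr], \tag{3}$$

so that

$$\delta_1+\delta_2=\lambda(s_1r_2+s_2r_1)-\varepsilon(m+s_1y_1+s_2y_2). \tag{4}$$

The one-step expected payoffs $\varphi_i$ and capital increment $w$ of the society satisfy

$$\varphi_i=P(a_ir_i-\delta_i),\qquad w=P(b_1+b_2),\qquad \varphi_1+\varphi_2=\varepsilon w. \tag{5}$$

Suppose that a vote in favor raises the expected future payoff of group $i$ by $z_i$. The net gain from this vote at $X_i=x$ is $p_ja_i(x-t_i)-p_j\delta_i+z_i$. Hence both thresholds are best responses iff

$$z_i=p_j\delta_i,\qquad i=1,2. \tag{6}$$

Let $D_n$ be the set of equilibrium payoff vectors with $n$ proposals, either for the unanimous acceptance rule or for all procedures with a veto. It is convex because of the lotteries, and lies in the nonnegative quadrant because of the veto. Both groups voting against is always an equilibrium, so $0\in D_n\subseteq D_{n+1}$.

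Under unanimous acceptance, it suffices to consider strategies that depend only on the public history and the current $X_i$ and are optimal after every history. Indeed, the private pasts of the groups are independent given the public history. Averaging a strategy over its owner's private past therefore changes neither the expected outcome nor the opponent's payoff from any deviation. Play after histories of probability zero can be replaced by perpetual rejection.

Moreover, if one group supports with positive probability, the other's best response is a finite threshold. So each step is either a sure rejection or a mode satisfying (6), followed by equilibrium continuation payoffs.

Let $\hat y\sim\varepsilon^{-1/2}$ be the positive root of $\psi(y)=\lambda/y-\varepsilon(m+y)$.

**Lemma 1.** *For $y\asymp\varepsilon^{-1/2}$, the mode with $y_1=y$ and $\delta_2=0$ satisfies*

$$y_2=y+O(\sqrt\varepsilon),\qquad \delta_1=\psi(y)+O(\varepsilon^{3/2}). \tag{7}$$

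*For small $\varepsilon$, a single vote has an equilibrium with $y_i=\hat y+O(\sqrt\varepsilon)$, acceptance probability $P^0=e^{-(1/2+o(1))/\varepsilon}$, and payoffs $\varphi_i^0\sim s_jP^0\sqrt\varepsilon$.*

**Proof.** By (3), $\delta_2=0$ means $y_2-y=(\lambda r_1-\varepsilon(m+y))/(\lambda s_1+\varepsilon)$. Now (2) and (4) give (7). Since $\psi'\le-\varepsilon$, the loss $\delta_1$ vanishes at some $y=\hat y+O(\sqrt\varepsilon)$. The rest follows from (2), (5), and (6). ◇

A payoff vector $v$ can also be described by the society's expected capital increment $w=(v_1+v_2)/\varepsilon$ and the imbalance $\Delta=s_2v_1-s_1v_2$:

$$v_1=\varepsilon s_1w+\Delta,\qquad v_2=\varepsilon s_2w-\Delta .$$

If $G_i$ are the groups' expected capital increments, then $\Delta=s_2G_1-s_1G_2$. So $\Delta=0$ means equal gains per member.

Let $h=M\max(S,0)$, the greatest possible growth per step. Let $h_0$ be the supremum of the mean of $w$ over finite lotteries on modes with mean imbalance zero. Modes with $w>0$ and either sign of $\Delta$ exist, so $h_0>0$. For $g_1=g_2$, a mode can be mixed with its mirror image, so $h_0$ is the unconstrained optimum considered in [1].

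The next lemma shows that a large stake in the future makes the earlier steps efficient.

**Lemma 2.** *Let $h^*=h_0$ for the unanimous acceptance rule and $h^*=h$ for procedures with a veto. Suppose that $D_n$, $n=n(\varepsilon)$, contains a point $v^0$ with $z=\min_iv_i^0\to\infty$ and $\ln w(v^0)=o(z^2)$. Then for each $\eta\in(0,h^*/2)$ there is $k_0$ such that, for small $\varepsilon$ and all $k\ge0$, the set $D_{n+k_0+k}$ contains a point with $w\ge(h^*-2\eta)k$.*

**Proof.** In this proof, lengths and scalar products refer to the coordinates $(w,\Delta)$.

*Steps favoring one group.* Let the continuation be $v$ if Group 2 supports the proposal and $0$ otherwise. Conditions (6) become $\delta_1=0$ and $p_1\delta_2=v_2$. As $y_2\to-\infty$ and $\varepsilon\to0$, the first gives $y_1\to0$, and then $p_1\delta_2\asymp|y_2|$. So for large $v_2$ there is a solution with $1-p_2\le e^{-cv_2^2}$.

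Suppose that $v$ is within a fixed distance of $v^0$ (put $k=0$) or of $v^0/2+(k,0)$ with $k\ge0$. Then $v_i\ge z/3+\varepsilon s_1k$ and $|v|\le C(w(v^0)+k)$. Since $1/\varepsilon\le w(v^0)=e^{o(z^2)}$, we get $(1-p_2)v=o(1)$ uniformly in $k$.

The step therefore produces the point $v+d^++o(1)$, where $d^+$ is a fixed vector with $\Delta(d^+)=s_2\sqrt{s_1/(2\pi)}>0$. Exchanging the groups gives $d^-$ with $\Delta(d^-)<0$.

Thus $D_{n+k_0}$ contains $0$ and $v^0+k_0d^\pm+o(1)$. We have $w(v^0)\to\infty$ and $|\Delta(v^0)|\le\varepsilon w(v^0)$. So for any fixed $R$ and large enough $k_0$, this triangle contains the disc $B(v^0/2,R)$.

*Moving the disc.* We show that each additional step shifts the disc $B(\bar v,R)$ by $(h^*-2\eta,0)$. By the separation theorem, it suffices to produce, for each unit vector $\theta=(\theta_w,\theta_\Delta)$, a point $x$ with

$$\theta\cdot x>\theta\cdot\bar v+R+\theta_w(h^*-2\eta). \tag{8}$$

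Fix a small $\alpha>0$. If $|\theta_w|<\alpha$, apply the appropriate step $d^\pm$ to $\bar v+R\theta$. If $\theta_w\le-\alpha$, reject the proposal and continue with $\bar v+R\theta$.

Let $\theta_w\ge\alpha$. We need a step whose expected increment has scalar product at least $\theta_w(h^*-\eta)$ with $\theta$. It must be enforced by bounded mean-zero changes $\pi_i$ of future payoffs, with $\pi_i$ depending on the action of group $i$ only.

* Under unanimous acceptance, fix a lottery that attains $h_0$ to within $\eta$. One of its modes will do, with $\pi_i=p_j\delta_i(\mathbf 1\{i\text{ supports}\}-p_i)$.
* For procedures with a veto, let each group either veto, which leads to continuation $0$, or report a number $x_i$. Accept iff $x_1+x_2>0$. Following [17], let $\pi_i$ be the function $M(X_j\mathbf 1\{X_j+x_i>0\})$ of the report, minus its mean. Up to a bounded constant, the current payoff plus $\pi_i$ at $X_i=x$ is $a_iM((x+X_j)\mathbf 1\{X_j+x_i>0\})$. This is maximal, and nonnegative, at $x_i=x$. The expected increment is $(h,0)$.

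Let $e\perp\theta$ be a unit vector. Its payoff coordinates satisfy $|e_i|\ge\alpha/2$. Use the continuation

$$\bar v+(R-\alpha\eta/2)\theta+(\pi_1/e_1+\pi_2/e_2)\,e .$$

It provides the required incentives, and lies in the disc if $R$ is large in terms of $\alpha$ and $\eta$. In the second case no group vetoes, since $\bar v_i\to\infty$. The resulting point satisfies (8). ◇

## 3. ANALYSIS OF THE CRITICAL HORIZONS

### 3.1. The Unanimous Acceptance Group Rule

**Theorem 1.** *Let the unanimous acceptance group rule be used. Fix $\eta\in(0,1/4)$ and let $\varepsilon\to0$.*

*(a) If $T\le e^{(1/4-\eta)/\varepsilon}$ and $\varepsilon$ is small, then in every equilibrium the expected number of accepted proposals and the expected capital increment of the society are at most $e^{-1/(4\varepsilon)}$.*

*(b) If $T\ge e^{(1/4+\eta)/\varepsilon}$, then the supremum over equilibria of the expected capital increment of the society is $(h_0+o(1))T$.*

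**Proof of (a).** Put $Z=e^{-(1/4+\eta/2)/\varepsilon}$ and $\nu=e^{-(1/2-\eta/3)/\varepsilon}$, so that $7T\nu\le Z$. Call a mode *active* if $P\ge e^{-(1/2-\eta/4)/\varepsilon}$. By Hölder's inequality, in any other mode $P$, $|w|$, and $|\varphi_i|$ are at most $\nu$.

We prove by induction on $n\le T$ that

$$v_1\le n\nu,\qquad v_1+v_2\le7n\nu\qquad\text{for all } v\in D_n. \tag{9}$$

By the induction hypothesis and (6), every mode used satisfies $p_j|\delta_i|\le Z$.

Consider an active mode. Its levels are at most $C/\sqrt\varepsilon$, and $p_j\ge e^{-1/(4\varepsilon)}$ for at least one $j$. For such $j$, the loss $\delta_i$ is exponentially small. Since $s_jy_j+r_j=s_j\max(y_j,0)+O(1)$, formula (3) gives $y_i=\max(y_j,0)+O(1)$.

Suppose this holds for both $j$. Then the levels are bounded below and differ by $O(1)$. By (4), $r_i=O(\sqrt\varepsilon)$, so $y_i\to\infty$, and then (2) and (4) give $\varepsilon y_i^2\to1$. Hence $P=e^{-(1/2+o(1))/\varepsilon}$, and the mode is not active.

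Therefore $p_i<e^{-1/(4\varepsilon)}\le p_j$ for some $i$. Then $y=y_i\to\infty$, $y_j=y+O(1)$, and

$$\frac1{2s_i}-o(1)\le\varepsilon y^2\le1-\frac\eta2+o(1). \tag{10}$$

This forces $s_i>1/2$. So $i=2$, and $\delta_2$ is exponentially small. We draw two consequences.

First, (4) and (10) give $\delta_1=(1-\varepsilon y^2+o(1))/y\ge c/y$. The expected continuation payoff of Group 1 after supporting is at most $(n-1)\nu$. By (5) and (6), its total payoff is at most

$$(n-1)\nu+\varphi_1-(1-p_1)p_2\delta_1=(n-1)\nu+p_2(p_1a_1r_1-\delta_1)\le(n-1)\nu,$$

since $p_1\to0$. An inactive step adds at most $\nu$. This proves the first inequality in (9).

Second, $\varphi_2\sim s_1P/y$ and $\varepsilon w\sim\varepsilon y^2P/y$. Since $1/(2s_2)\ge2s_1$, bound (10) gives $\varphi_2\le\frac23\varepsilon w$. Thus $\varepsilon w\le3\varphi_1+4\nu$ at every step, active or not. Summing over the steps gives $v_1+v_2\le3v_1+4n\nu\le7n\nu$, which completes the induction.

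The society therefore gains at most $7T\nu/\varepsilon$. Since $P\le w+2\nu$ at every step, both assertions follow.

**Proof of (b).** In equilibrium, the mean imbalance per step is at most $\varepsilon h$ in absolute value. It can be canceled by mixing in a fixed mode with weight $O(\varepsilon)$. This gives the upper bound $(h_0+O(\varepsilon))T$.

For the lower bound, we construct a large disc in the payoff coordinates $(v_1,v_2)$. Given a constant $\beta>0$, put $\zeta=\sqrt{2\beta/\varepsilon}$ and define two modes. Their properties follow from (2)–(5) and (7).

* Mode A has $y_1=\zeta/\sqrt{s_1}+1$ and $y_2=\zeta/\sqrt{s_2}$. Both $p_i$ are $e^{-(\beta+o(1))/\varepsilon}$. Also $\delta_1<0$, $\varphi_2<0$, $|\varphi_2|=O(P/\sqrt\varepsilon)$, and $\varphi_1+P\delta_1\asymp P\sqrt\varepsilon$.
* Mode B has $y_1=\zeta/\sqrt{s_2}$ and $\delta_2=0$. Here $p_2=e^{-(\beta+o(1))/\varepsilon}$, $p_1\ge e^{-(\beta+o(1))/\varepsilon}$, and $\varphi_2\asymp P\sqrt\varepsilon$.

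In both modes, $\varphi_1+\varphi_2\asymp P\sqrt\varepsilon$ and $\delta_i=O(1/\sqrt\varepsilon)$.

*Step 1: a small disc.* Repeating the equilibrium of Lemma 1 for $n_0=\lceil e^{(1/4+\eta/2)/\varepsilon}\rceil$ steps shows that $D_{n_0}$ contains the segment $I=[0,n_0\varphi^0]$. Take mode B with $\beta=(1-\eta)/4$. Then $p_2\le n_0\varphi_1^0$. Also $\varepsilon y_1^2\le1-\eta$, so $\delta_1$ is positive and of order $\sqrt\varepsilon$ by (7).

Let the groups play this mode until Group 1 first supports a proposal, and then pass to a point of $I$. Formally, put $v(0)=0$ and

$$v(k+1)=\varphi+(1-p_1)v(k)+p_1\tilde v(k),$$

where $\tilde v(k)\in I$ has first coordinate $v_1(k)+p_2\delta_1$. Conditions (6) hold. Since $v_1(k)=kPa_1r_1$, the required coordinate lies in $[0,p_2]$ for $k\le k_1=\lceil1/p_1\rceil$. So these points exist, and $v(k)\in D_{n_0+k}$.

The functional $\Lambda(v)=v_2-(\varphi_2^0/\varphi_1^0)v_1$ vanishes on $I$, while

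$$\Lambda(\varphi)=P\bigl((s_1/s_2)\delta_1+o(\sqrt\varepsilon)\bigr)\asymp P\sqrt\varepsilon .$$

Hence $\Lambda(v(k_1))=\Lambda(\varphi)(1-(1-p_1)^{k_1})/p_1\asymp p_2\sqrt\varepsilon$. Consider the triangle formed by $0$, $v(k_1)$, and the point of $I$ with first coordinate $p_2$. Its inradius is at least $cp_2\sqrt\varepsilon$. As $k_1\le n_0$, the set $D_{2n_0}$ contains a disc of radius $e^{-\rho/\varepsilon}$ with a constant $\rho<1/4$.

*Step 2: enlarging a disc.* Suppose that $B(\bar v,R)\subseteq D_n$ with $R\ge e^{-\rho/\varepsilon}$. Fix $\beta>\max(\rho,0)$ and put $\alpha=\varepsilon^2$. For a unit vector $\theta$, let $v=\bar v+R\theta$.

We use the continuation $v+\sum_i\mathbf 1\{i\text{ supports}\}J^i$, where the vector $J^i$ has $i$th coordinate $z_i=p_j\delta_i$. It enforces the mode, and it lies in the disc whenever both points $v+2J^i$ do, that is, whenever

$$|J^i|^2\le-R\,\theta\cdot J^i. \tag{11}$$

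The resulting point of $D_{n+1}$ exceeds $v$ in the direction $\theta$ by the *advance* $\theta\cdot(\varphi+p_1J^1+p_2J^2)$.

Suppose that $|\theta_j|\ge\alpha$ and $p_j=e^{-(\beta+o(1))/\varepsilon}$. Choose the $j$th coordinate of $J^i$ so that $\theta\cdot J^i=-\kappa$, where $\kappa=4z_i^2/(R\alpha^2)$. Then $\kappa\le|z_i|e^{-c/\varepsilon}$ and $|J^i|\le(|z_i|+\kappa)/\alpha$, so (11) holds. The cost $p_i\kappa$ is exponentially smaller than $P$. Call such a jump *tangential*.

There are three cases in which the advance is at least $\varepsilon^3P$.

1. $\theta_2\ge\theta_1\ge-2\alpha$. Use mode B with $J^2=0$ and tangential $J^1$. Here $\theta\cdot\varphi=\theta_1(\varphi_1+\varphi_2)+(\theta_2-\theta_1)\varphi_2\ge cP\sqrt\varepsilon$.
2. $\theta_1>\theta_2$, $\theta_1\ge\alpha$, and $|\theta_2|\ge\alpha$. Use mode A with two tangential jumps. Since $\varphi_2<0$, the same identity gives $\theta\cdot\varphi\ge c\alpha P\sqrt\varepsilon$.
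3. $\theta_1\ge\alpha$ and $|\theta_2|<\alpha$, so $\theta_1$ is close to $1$. Use mode A with tangential $J^2$ and $J^1=(z_1,0)$. Condition (11) holds because $-R\theta_1\le z_1<0$. Here $\theta\cdot(\varphi+p_1J^1)=\theta_1(\varphi_1+P\delta_1)+\theta_2\varphi_2\ge cP\sqrt\varepsilon$.

Every remaining direction has either $\theta_1<-2\alpha$, or $-2\alpha\le\theta_1<\alpha$ with $\theta_2$ close to $-1$. It therefore satisfies $\theta\cdot d\le-\alpha/3$ for $d=(1,3\alpha/2)$. In these directions we reject the proposal, with advance $0$.

Let $\Gamma$ be the smaller value of $\varepsilon^3P$ for the two modes. In every direction the advance exceeds $\theta\cdot\Gamma d/2+\alpha\Gamma/7$. By separation,

$$B(\bar v+\Gamma d/2,\;R+\alpha\Gamma/7)\subseteq D_{n+1}.$$

Thus each step increases the radius by at least $e^{-(2\beta+o(1))/\varepsilon}$.

*Step 3: iteration.* A round of $\lceil e^{1/(4\varepsilon)}\rceil$ such steps replaces $\rho$ by any prescribed $\rho'>2\max(\rho,0)-1/4$. While $\rho>0$, this nearly doubles $1/4-\rho$. After a number of rounds depending only on $\eta$, the radius exceeds $e^{1/(5\varepsilon)}$.

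Only $O(n_0)=o(T)$ steps have been used. The disc lies in the nonnegative quadrant, and its center has $w=O(n_0)$. So the center satisfies the assumptions of Lemma 2, which completes the proof. ◇

**Remark 1.** The critical horizon is $(P^0)^{-1/2+o(1)}$, the square root of the waiting time for one accepted proposal in the one-step equilibrium. The mechanism is easiest to see for equal groups. A group is pivotal with probability about $\sqrt P$, so moving its threshold takes a stake of about $\sqrt P$. But a step adds only about $P$ to the stake. ◇

**Remark 2.** Changing the sign of the increments and exchanging acceptance with rejection gives the unanimous rejection rule of [1]. Its critical horizon is therefore the same. Below it, *all* proposals pass with probability tending to one, even in an unfavorable environment. ◇

### 3.2. Arbitrary Procedures with a Veto

Put $T_\varepsilon=\frac1{2\varepsilon}\ln\frac1\varepsilon$.

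**Theorem 2.** *Fix $\eta\in(0,1)$ and let $\varepsilon\to0$.*

*(a) If $T\le(1-\eta)T_\varepsilon$, then the expected number of accepted proposals and the expected capital increment of the society tend to zero, uniformly over all procedures with a veto and all their equilibria.*

*(b) If $T\ge T_\varepsilon$, then the supremum of the expected capital increment of the society over these procedures and equilibria is $h(T-T_\varepsilon)+o(T)$.*

**Proof of (a).** Fix an equilibrium with any horizon. Let $v(n)$ be the expected payoff from the last $n$ steps, and put $Z_n=v_1(n)+v_2(n)$. For the first of these steps, let $A$ be the acceptance indicator, and put $P=MA$, $G_i=M(X_iA)$, and $w=G_1+G_2$.

Let $Q(x)=M(A\mid X_i=x)$, and let $U(x)$ be the expected payoff of group $i$ from these $n$ steps given $X_i=x$. The group can behave as if it had observed another value $x'$. It can also veto everything from now on. Hence, for almost all $x,x'$,

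$$U(x)\ge U(x')+a_i(x-x')Q(x'),\qquad U(x)\ge0 .$$

So $U$ agrees almost everywhere with a convex function with derivative $a_iQ$, and $U(x)\ge a_i\int_{-\infty}^xQ$.

Let $H_i$ be the ratio of the tail of $X_i$ to its density. It is positive, decreasing, and convex, and $H_i(x)\sim s_i/x$ as $x\to\infty$. Fubini's theorem and Jensen's inequality give

$$v_i(n)\ge a_iM(H_i(X_i)A)\ge a_iP\,H_i(G_i/P), \tag{12}$$

where the last term is $0$ if $P=0$. In particular, $Z_n=0$ implies $P=0$.

We claim that for all sufficiently small $Z_n>0$, uniformly in $\varepsilon$,

$$w\le(2+\eta/4)\,Z_n\ln(1/Z_n). \tag{13}$$

Suppose that (13) fails along a sequence with $Z_n\to0$. Then $w/Z_n\to\infty$, and

$$G_i=\lambda s_iw+v_i(n)-v_i(n-1)\le s_iw+Z_n=(1+o(1))s_iw .$$

Put $y=w/P=M(S\mid A=1)$. If $y$ were bounded along a subsequence, (12) would give $w=O(Z_n)$ there. So $y\to\infty$. Summing (12) over $i$ and using $a_1+a_2\ge1$ gives $Z_n\ge(1-o(1))P/y$, that is, $w\le(1+o(1))y^2Z_n$.

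On the other hand, Jensen's inequality for $e^{(y-m)S}$ given $A=1$ yields $P\le e^{-(y-m)^2/2}$. Since $Z_n\le w=Py$, we get $y^2\le(2+o(1))\ln(1/Z_n)$. This contradiction proves (13).

Put $\ell_n=\ln(1/Z_n)$. Since $Z_{n-1}=Z_n-\varepsilon w$, bound (13) implies

$$\ell_{n-1}\le\bigl(1+(2+\eta/2)\varepsilon\bigr)\ell_n \tag{14}$$

whenever $Z_n$ and $\varepsilon\ell_n$ are small.

Suppose that $\ell_n\le\varepsilon^{-\eta/2}$ for some $n\le(1-\eta)T_\varepsilon$, and take the least such $n$. Then $Z_0,\dots,Z_n$ are all small, because $Z_n\le Z_{n-1}+\varepsilon h$. Iterating (14) shows that $\ell_n,\dots,\ell_0$ are all at most

$$\varepsilon^{-\eta/2-(1+\eta/4)(1-\eta)}\le\varepsilon^{-1+\eta/4}.$$

This contradicts $Z_0=0$. Therefore

$$Z_n\le\exp(-\varepsilon^{-\eta/2})\qquad\text{for } n\le(1-\eta)T_\varepsilon. \tag{15}$$

The society gains $Z_n/\varepsilon\to0$ from these steps. Splitting the event $A=1$ at $X_1=Z_n^{-1/2}$ and using the first inequality in (12) gives $P=O(\sqrt{Z_n})$. Summation over the steps proves (a).

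**Proof of (b).** The upper bound follows from (15), since no step yields more than $h$.

For the lower bound, let $\eta$ now be arbitrarily small, and put $L=2\sqrt{s_1^{-1}\ln(1/\varepsilon)}$. By Lemma 2, it suffices to reach a payoff vector with both coordinates of order $L^{3/2}$ in $(1+O(\eta))T_\varepsilon$ steps.

*Step 1: the ballot.* Each group supports, abstains, or vetoes.

* If both support, the proposal is accepted.
* If group $i$ supports and group $j$ abstains, it is accepted with probability $q_i$.
* Otherwise it is rejected.

A veto by group $i$ also leads, with probability $\chi_i$, to the rejection of all later proposals. The two termination lotteries are independent. Without termination, play continues with a given payoff vector $v$.

We want group $i$ to support when $X_i>t_i$, veto when $X_i<t_i^-=s_i(m-L)$, and abstain otherwise. The veto probability $\omega_i$ is then at most $\varepsilon^2$. Let $\bar p_i$ be the probability of abstention and $\bar b_i$ the mean of $X_i$ given abstention. The symbols $p_i,b_i,r_i,\delta_i$ and $P=p_1p_2$ keep their meaning from Section 2.

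At $X_i=x$, the current payoffs from support, abstention, and veto are

$$p_j(a_ix-\lambda s_ib_j)+q_i\bar p_j(a_ix-\lambda s_i\bar b_j),\qquad q_jp_j(a_ix-\lambda s_ib_j),\qquad 0 .$$

Their slopes decrease in this order. So the intended behavior is optimal if the group is indifferent at both cutoffs:

$$q_i=(1-q_j)\gamma_i,\qquad \gamma_i=\frac{p_j\delta_i}{\bar p_j(a_it_i-\lambda s_i\bar b_j)}, \tag{16}$$

$$\chi_i(1-\omega_j\chi_j)\,v_i=K_i,\qquad K_i=q_jp_j(\lambda s_ib_j-a_it_i^-). \tag{17}$$

*Step 2: the parameters.* Let $y\le y^*=\hat y-C\sqrt\varepsilon$ with $C$ large. Take $y_1=y$ and $y_2=y+\xi/y$, where $|\xi|\le1/4$, and $\xi=0$ if $\varepsilon y^2\ge1/2$. Below, $o(1)$ is uniform as $y\to\infty$ and $\varepsilon\to0$. By (3),

$$y\delta_1=s_1(1-\varepsilon y^2)+s_1s_2\xi+o(1),\qquad y\delta_2=s_2(1-\varepsilon y^2)-s_1s_2\xi+o(1).$$

Both are positive if $\varepsilon y^2<1/2$. They are also positive otherwise, because then $\delta_i=s_i\psi(y)+O(\varepsilon^{3/2})$ and $y\le y^*$.

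Thus the $\gamma_i$ are small and positive, and (16) has the solution $q_i=\gamma_i(1-\gamma_j)/(1-\gamma_1\gamma_2)$. It satisfies $p_iq_i\sim P\delta_i/(s_1s_2y)$.

A proposal accepted with the support of $i$ alone gives $i$ the mean payoff $(1+o(1))s_1s_2y$, and gives $j$ the mean payoff $-(1+o(1))s_1s_2y$. Adding these contributions to (5), we obtain for the ballot

$$\varphi_i=P\bigl(s_j/y-\delta_j+o(1/y)\bigr),\qquad w\sim Py,\qquad K_i\sim P\delta_j(1+L/y).$$

In particular, $\varphi_1-s_2\varepsilon w=(s_1s_2\xi+o(1))P/y$. If $\varepsilon y^2<1/2$, we choose $\xi=o(1)$ by continuity so that this difference vanishes. In both ranges we then have $\varphi_i\sim s_j\varepsilon w$.

Define the decreasing function

$$N(y)=\bar F(\sqrt{s_1}\,y)\,\bar F(\sqrt{s_2}\,y)\,\frac{y+L}{y^2}.$$

There is a constant $Y$ such that, for $Y\le y\le y^*$ and small $\varepsilon$, we have $|(\ln N)'(y)|\le(1+\eta)y$ and

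$$K_i\le(1+\eta)s_jN(y),\qquad \varphi_i\ge(1-\eta)s_j\varepsilon w,\qquad w\ge(1-\eta)\frac{y^3N(y)}{y+L}. \tag{18}$$

*Step 3: growth of the stake.* We build the procedure backwards from the deadline, maintaining $v_i\ge(1-\eta)s_jZ$, where $Z=v_1+v_2$. Start with a bounded number of repetitions of the equilibrium of Lemma 1. Its levels are $y^*+O(\sqrt\varepsilon)$, so $N(y^*)=O(P^0\sqrt\varepsilon)$, and these repetitions ensure $(1-3\eta)Z\ge N(y^*)$.

Given $v$, take the least $y\in[Y,y^*]$ with $N(y)\le(1-3\eta)Z$. By (18), $K_i\le(1-\eta)v_i$. Hence (17) has a solution in $[0,1]^2$ by Brouwer's theorem. Placing the ballot before $v$ gives the payoff vector $\varphi+(1-\omega_1\chi_1)(1-\omega_2\chi_2)v$. It preserves the bounds on the shares, and its sum satisfies $Z'\ge(1-2\varepsilon^2)Z+\varepsilon w$.

Let $y'$ be the level corresponding to $Z'$. As long as $y$ and $y'$ exceed $Y$, the estimates of Step 2 give

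$$y^2-y'^2\ge\frac2{1+\eta}\ln\frac{Z'}Z\ge\frac2{1+\eta}\ln\Bigl(1+(1-5\eta)\frac{\varepsilon y^3}{y+L}\Bigr).$$

We count the steps in four ranges.

1. While $\varepsilon y^2\ge\eta$, each step lowers $y^2$ by at least a constant. This takes $O(1/\varepsilon)$ steps.
2. While $L/\eta\le y<\sqrt{\eta/\varepsilon}$, each step multiplies $y^2$ by at most $1-2(1-8\eta)\varepsilon$. This takes at most $T_\varepsilon/(1-8\eta)+1$ steps.
3. While $Y<y<L/\eta$, each step raises $1/y$ by at least $c\varepsilon/L$. This takes $O(L/\varepsilon)$ steps.
4. At $y=Y$, each step raises $Z$ by at least $c\varepsilon$ until $Z\ge L^{3/2}$. This takes $O(L^{3/2}/\varepsilon)$ steps.

Since $T_\varepsilon\asymp L^2/\varepsilon$, the total is $(1+O(\eta))T_\varepsilon$, as required. ◇

**Remark 3.** At $\varepsilon=0$ we have $Z_n=0$, so (12) forces every proposal to be rejected. The deadlock found in [1] thus persists under every procedure with a veto and every finite horizon. ◇

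**Remark 4.** In the ballot, a group is rewarded for its support at once, by a small chance of passing the proposal while its rival abstains. The future is needed only to discourage the veto. For this a stake of order at most $P$ suffices when $y\ge L$, in place of the $\sqrt P$ of Remark 1. ◇

## 4. CONCLUSION

Two strongly competing groups with veto rights can escape deadlock only if enough proposals remain. Under unanimous acceptance, the logarithm of the required number is asymptotic to $1/(4\varepsilon)$. A procedure that ends with three-option ballots reduces the number itself to $\frac{1+o(1)}{2\varepsilon}\ln\frac1\varepsilon$, and no procedure that preserves the veto improves the constant. The exponential delay is therefore caused by the form of the vote, while the veto alone accounts for a nearly linear one.

The results concern two groups, normal and privately observed increments, and a known deadline. The impossibility statements hold for all equilibria. The positive statements assert existence only, since perpetual rejection is always an equilibrium of unanimous voting.
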